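# Risk Measures for Income Streams That Are Determined by Independent Incomes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the risks assigned to streams of independent incomes determine the risks of all income streams. We consider convex, information monotone, version independent risk measures on finite filtrations which ignore predictable incomes and are bounded on bounded incomes. Information may be available before the first period.

Such a measure is determined by independent streams if and only if it is the Pflug–Ruszczyński measure with ambiguous prices, that is, a worst case over surplus and shortfall prices under a convex penalty.

For positively homogeneous measures of this form the result is stable. Agreement up to a constant factor on independent streams of length $T$ implies agreement up to a factor $O(\log T/\log\log T)$ on all streams. The factor is $O(\sqrt{\log T})$ if the ratios of the two prices stay away from zero and infinity. Both orders are attained.

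## 1 Motivation

Attitudes towards risk are usually elicited with simple lotteries. The resulting risk measure is then applied to scenario trees, in which incomes are dependent and part of the future is learned in advance. The second step requires a value of information, about which the decision maker has never been asked.

Artzner's coin example, discussed in [14], shows the difficulty. A unit is paid after three fair throws, either if the last throw shows heads or if the majority does. In the second case the outcome may be known early. Section 7 exhibits two decision makers who both measure the risk of independent incomes by the sum of the variances, and who both obey the usual axioms. For one of them the early knowledge removes half of the risk. For the other it removes three quarters.

Pflug and Ruszczyński [14] measure risk by the cost of committing consumption one period ahead. We shall see that no such disagreement is possible for their measure: whoever accepts it for independent incomes has to accept it for all streams. Our purpose is to find all risk measures with this property, and to find how much of it survives when the agreement on independent incomes is only approximate.

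We work on finite filtrations, with the axioms of Pflug and Römisch [13] and with version independence [12]. Other principles are known to single out particular multiperiod measures. Beiglböck, Pesenti and Sylvestre [2] show that relevant, time consistent, adapted law invariant measures with the Fatou property are compositions of static ones (see also [17]). Time consistency, however, is rarely compatible with information monotonicity [9]. In one period, the conditional value-at-risk and its combinations with the mean have been characterized through risk concentration [7, 18] and as Bayes risks [5]. We assume no recursion, no additivity over time and no representation by an expected loss. To our knowledge, neither the uniqueness question nor its quantitative version has been considered before.

Section 2 fixes the class of measures. In section 3 we make the prices of [14] ambiguous and prove that the resulting measures are determined by independent streams. Section 4 shows that there are no others, when information before the first period is admitted. Section 5 contains the stability theorem for positively homogeneous measures with ambiguous prices, and section 6 shows that its dependence on the horizon is optimal. Examples are collected in section 7.

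## 2 Risk measures on finite filtrations

The horizon $T\ge1$ is fixed. All probability spaces are finite, and points of probability zero are discarded. A *stream* consists of a filtration $\mathcal F=(\mathcal F_0,\dots,\mathcal F_T)$ and an adapted process $I=(I_1,\dots,I_T)$. It is *independent* if $I_1,\dots,I_T$ are independent and $\mathcal F_t=\sigma(I_1,\dots,I_t)$. The letter $a$ always denotes a predictable process, so that $a_t$ is $\mathcal F_{t-1}$-measurable. We write $[x]^\pm=\max(\pm x,0)$ and $\langle\xi,I\rangle=\mathbb E\sum_t\xi_tI_t$.

As in the one-period model of [14], $\mathcal F_0$ may be nontrivial. This is needed only for Lemma 5 and its consequences.

A probability space may be enlarged by splitting its points, and we identify variables and $\sigma$-algebras with their lifts. A filtration $\mathcal G$ on the enlarged space is a *randomization* of $\mathcal F$ if
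$$\mathbb E(V|\mathcal G_t)=\mathbb E(V|\mathcal F_t)\quad\text{for all $t$ and all $\mathcal F_T$-measurable $V$.}$$
In this case $\mathcal F_t\subseteq\mathcal G_t$, and $\mathbb E(W|\mathcal F_T)$ is $\mathcal F_t$-measurable whenever $W$ is $\mathcal G_t$-measurable. A randomization results if at each time $t$ we draw an extra variable whose distribution depends only on $\mathcal F_t$ and on the earlier draws.

**Definition 1** A *risk measure* assigns to every stream a number $\mathcal R(I,\mathcal F)\ge0$, independent of the labelling of the points, such that:

- **(A1)** $\mathcal R(0,\mathcal F)=0$ and $\mathcal R(I+a,\mathcal F)=\mathcal R(I,\mathcal F)$ for predictable $a$.
- **(A2)** $\mathcal R$ is convex in $I$, and for each $m$ it is bounded on the class of all streams with $\max_t|I_t|\le m$.
- **(A3)** $\mathcal R(I,\mathcal G)\le\mathcal R(I,\mathcal F)$ if $\mathcal F_t\subseteq\mathcal G_t$ for all $t$.
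- **(A4)** $\mathcal R(I,\mathcal G)=\mathcal R(I,\mathcal F)$ if $\mathcal G$ is a randomization of $\mathcal F$.

It is *determined* if no other risk measure agrees with it on all independent streams.

Condition (A3) is information monotonicity and (A4) is version independence. The boundedness in (A2) is automatic if a utility functional $\sum_tc_t\mathbb EI_t-\mathcal R$ is monotone in $I$. We omit the filtration when it is clear.

A process $\xi$ is called a *multiplier* if it is adapted and $\mathbb E(\xi_t|\mathcal F_{t-1})=0$ for all $t$.

The model of [14] has consumption values $c_t$, shortfall costs $q_t$ and a final discount factor $c_{T+1}=d$. Put $s_t=c_t-c_{t+1}$ and $r_t=q_t-c_t$. We call $p=(s_t,r_t)_{t\le T}\in\mathbb R_+^{2T}$ the vector of surplus and shortfall *prices*. The surplus carried into a period is predictable and can be absorbed in the commitment. The measure of [14] and its dual then take the familiar forms (cf. [13])
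$$\mathcal R_p(I)=\min_a\ p\cdot z(I-a),\qquad z(I)=\big(\mathbb E[I_t]^+,\mathbb E[I_t]^-\big)_{t\le T},\tag{1}$$
$$\mathcal R_p(I)=\max\{\langle\xi,I\rangle:\ \xi\text{ is a multiplier},\ -r_t\le\xi_t\le s_t\}.\tag{2}$$
This is a risk measure. If $s_tr_t>0$, the contribution of period $t$ is $s_t\big(\mathbb EI_t-\mathbb E\,\mathrm{CV@R}_{\beta_t}(I_t|\mathcal F_{t-1})\big)$, with the *level* $\beta_t=s_t/(s_t+r_t)$. Otherwise the contribution is zero. For a multiplier $\xi$, let $p(\xi)$ be the price vector with $s_t=\max\xi_t$ and $r_t=-\min\xi_t$.

The *penalty* of a risk measure is defined for adapted $\xi$ by
$$\alpha(\xi,\mathcal F)=\sup_I\{\langle\xi,I\rangle-\mathcal R(I,\mathcal F)\}\ge0 .$$
By (A1) it is finite only for multipliers. On a fixed filtration $\mathcal R$ is a finite convex function of finitely many variables. Hence every $I$ has a subgradient $\xi$, for which
$$\mathcal R(I)=\langle\xi,I\rangle-\alpha(\xi)\le\mathcal R_{p(\xi)}(I)-\alpha(\xi).\tag{3}$$

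The first lemma lets us use a multiplier from one filtration on another. It is an averaging result of the same kind as [17, Proposition 4.1].

**Lemma 1** *Let $\mathcal G$ be a randomization of $\mathcal F$, and let $J$ be adapted to a subfiltration $\mathcal H$ of $\mathcal G$. Then $\hat J_t=\mathbb E(J_t|\mathcal F_t)$ satisfies $\mathcal R(\hat J,\mathcal F)\le\mathcal R(J,\mathcal H)$. Consequently, for every multiplier $\xi$ of $\mathcal F$,*
$$\mathcal R(J,\mathcal H)\ge\langle\xi,J\rangle-\alpha(\xi,\mathcal F).\tag{4}$$

**Proof.** By (A3) we may take $\mathcal H=\mathcal G$. Regard both filtrations as trees of atoms, with a root at level $-1$. We run one path through the tree of $\mathcal F$ and let $n$ particles accompany it through the tree of $\mathcal G$.

Suppose that the path moves from $A$ to $A'$, and that $n_C$ particles occupy the node $C\subseteq A$. Divide a circle of length one into arcs of lengths $\mathbb P(C'|C\cap A')$, where $C'$ runs over the successors of $C$ contained in $A'$. Place the particles on the circle at equal distances, rotate them uniformly at random, and send each to the node of its arc. The number $n_{C'}$ differs from $n_C\mathbb P(C'|C\cap A')$ by at most one.

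Since $\mathcal G$ is a randomization, $\mathbb P(A'|C)=\mathbb P(A'|A)$, and so $\mathbb P(C|A')=\mathbb P(C|A)$. By the first identity each particle, given the past of all particles, moves with the transition probabilities of $\mathcal G$. Thus the finite filtration generated by all positions randomizes $\mathcal F$, and also each particle's copy of $\mathcal G$. By the second identity and induction,
$$|n_{C'}/n-\mathbb P(C'|A')|\le(T+1)/n .$$

Let $J^n$ be the average of the $n$ copies of $J$ read along the particles. By (A2) and (A4), $\mathcal R(J^n)\le\mathcal R(J,\mathcal G)$. The streams $W^n=J^n+n(\hat J-J^n)$ are bounded uniformly in $n$, and $\hat J=(1-\frac1n)J^n+\frac1nW^n$. Therefore $\mathcal R(\hat J,\mathcal F)\le\mathcal R(J,\mathcal G)+O(1/n)$, and we let $n\to\infty$. Inequality (4) follows because $\langle\xi,J\rangle=\langle\xi,\hat J\rangle$. ∎

We call an independent stream $B$ *binary* if each $B_t$ has mean zero and takes at most two values. We write $wB$ for the process $(w_tB_t)$.

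**Lemma 2** *For every stream $I$ and every $p$ there is a binary stream $B$ such that $\mathcal R_p(B)\ge\mathcal R_p(I)$ and, for every risk measure and all constants $w_t$,*
$$\mathcal R(I)\ge\sum_tw_t\,\mathbb EB_t^2-\alpha(wB).\tag{5}$$
*If $B_t\neq0$, then $s_tr_t>0$ and the values of $B_t$ have probabilities $\beta_t$ and $1-\beta_t$.*

**Proof.** Let $\xi$ attain the maximum in (2). At time $t$ draw $\zeta_t\in\{-r_t,s_t\}$ with conditional mean $\xi_t$. If $s_tr_t=0$, then $\xi_t=0$ and we put $\zeta_t=0$. Let $\mathcal G$ be the resulting randomization. We have
$$\mathbb E(\zeta_t|\mathcal G_{t-1})=0,\qquad\langle\zeta,I\rangle=\mathcal R_p(I).\tag{6}$$
A distribution on two given points is fixed by its mean. Hence $\zeta_t$ is independent of $\mathcal G_{t-1}$, and for $s_tr_t>0$ it equals $-r_t$ with probability $\beta_t$.

Put $B_t=\mathbb E(I_t|\zeta_t)-\mathbb EI_t$. Then $\mathcal G$ also randomizes the natural filtration of $B$, and $\mathcal R_p(B)\ge\langle\zeta,B\rangle=\langle\zeta,I\rangle$. Since $\mathbb EB_tI_t=\mathbb EB_t^2$, inequality (5) is (4) for the multiplier $wB$ and the stream $I$. ∎

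## 3 Ambiguous prices

A decision maker who is unsure of the prices may guard against the worst ones, giving less weight to those she finds implausible.

**Definition 2** A risk measure $\mathcal S$ has *ambiguous prices* if, for some convex function $\gamma:\mathbb R_+^{2T}\to[0,\infty]$,
$$\mathcal S(I)=\sup_p\{\mathcal R_p(I)-\gamma(p)\}.\tag{7}$$

Whenever $\inf\gamma=0$, formula (7) defines a risk measure, provided that it is bounded as in (A2). Each $\mathcal R_p$ is an example. With $g(z)=\sup_p\{p\cdot z-\gamma(p)\}$ we also have
$$\mathcal S(I)=\min_a\,g\big(z(I-a)\big).\tag{8}$$
Indeed, truncating $a_t$ to $[\min I_t,\max I_t]$ increases no coordinate of $z(I-a)$, so $a$ may be confined to a compact convex set. The function $p\cdot z(I-a)-\gamma(p)$ is continuous and convex in $a$, and concave in $p$ on the domain of $\gamma$. Under these conditions the minimum and the supremum commute [6].

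Thus the decision maker still plans commitments, but her cost is a convex nondecreasing function of the expected surpluses and shortfalls, instead of a linear one.

**Lemma 3** *Let $\mathcal S$ have ambiguous prices. Let $\mathcal R$ be a risk measure with penalty $\alpha$, and suppose that $\mathcal R\le\mathcal S$ on independent streams whose incomes take at most three values each. Then, for every multiplier $\xi$ and every stream $I$, possibly on different spaces,*
$$\mathcal R_{p(\xi)}(I)-\alpha(\xi)\le\mathcal S(I).\tag{9}$$
*In particular, $\mathcal R\le\mathcal S$ on all streams.*

**Proof.** Write $p(\xi)=(s_t,r_t)_t$, and fix $z=(u_t,v_t)_t\ge0$ and a small $\varepsilon>0$. We draw signals $X_t\in\{-1,0,1\}$ successively. Let $N_t$ be the event that all signals before time $t$ are zero. On $N_t$ the values $1$ and $-1$ are drawn with probabilities
$$\frac{\varepsilon\,\mathbf 1\{\xi_t=s_t\}}{\mathbb P(\xi_t=s_t|N_t)}\qquad\text{and}\qquad\frac{\varepsilon\,\mathbf 1\{\xi_t=-r_t\}}{\mathbb P(\xi_t=-r_t|N_t)} .$$
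Outside $N_t$ each is drawn with probability $\varepsilon$. By induction the signals are independent, $\mathbb P(X_t=\pm1)=\varepsilon$, and $\mathbb P(N_t)=(1-2\varepsilon)^{t-1}$. The denominators therefore stay away from zero as $\varepsilon\to0$, and the construction is legitimate for small $\varepsilon$.

The incomes $J_t=\varepsilon^{-1}(u_t\mathbf 1\{X_t=1\}-v_t\mathbf 1\{X_t=-1\})$ form an independent stream with $z(J)=z$. Hence $\mathcal R(J)\le\mathcal S(J)\le g(z)$. The complement of $N_t$ contributes nothing to $\mathbb E\xi_tJ_t$, because $\xi_t$ has conditional mean zero. So (4) gives
$$\sum_t(1-2\varepsilon)^{t-1}(s_tu_t+r_tv_t)-\alpha(\xi)\le g(z).$$
Let $\varepsilon\to0$, take $z=z(I-a)$, and use (1) and (8). This proves (9). The last assertion follows from (3). ∎

On the filtration of a binary stream $B$, every multiplier has the form $\xi=yB$ with $y$ predictable. We take $y_t=0$ if $B_t=0$, and write $\bar y_t=\max\,[y_t]^+$. Every nonzero value of $\bar y_tB_t$ is a value of $\xi_t$, so by (2)
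$$\sum_t\bar y_t\,\mathbb EB_t^2\le\mathcal R_{p(\xi)}(B).\tag{10}$$

**Theorem 1** *Let $\mathcal S$ have ambiguous prices. If a risk measure $\mathcal R$ agrees with $\mathcal S$ on independent streams whose incomes take at most three values each, then $\mathcal R=\mathcal S$.*

**Proof.** Lemma 3 gives $\mathcal R\le\mathcal S$. Fix $I$ and $p$, take $B$ from Lemma 2, and let $\xi=yB$ be a subgradient of $\mathcal R$ at $B$. By (9) and (10),
$$\sum_t\bar y_t\,\mathbb EB_t^2-\alpha(\xi)\le\mathcal S(B)=\mathcal R(B)=\sum_t\mathbb Ey_t\,\mathbb EB_t^2-\alpha(\xi).$$
As $y_t\le\bar y_t$, each $y_t$ must be constant. We may therefore use (5) with $w=y$, and obtain
$$\mathcal R(I)\ge\mathcal R(B)=\mathcal S(B)\ge\mathcal R_p(B)-\gamma(p)\ge\mathcal R_p(I)-\gamma(p).$$
Taking the supremum over $p$ completes the proof. ∎

## 4 The determined risk measures

Let $\mathcal R$ be any risk measure. For a random vector $Y=(Y_1,\dots,Y_T)$ with finitely many values, let $\varrho(Y)$ be the risk of the independent stream with the same marginals. Adding constants to $Y$ does not change $\varrho(Y)$.

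We use the convex order $\prec$. Two standard descriptions of $Y_t\prec Y_t'$ are needed [10]. First, there is a coupling with $Y_t=\mathbb E(Y'_t|Y_t)$. Second, the integral over $(0,u)$ of the quantile function of $Y_t$ is at least that of $Y_t'$ for every $u$, with equality at $u=1$.

The functional $\varrho$ is convex, and it is nondecreasing for $\prec$ in each coordinate. To see this, make the pairs $(Y_t,Y_t')$ independent over $t$. Their filtration randomizes the natural filtrations of $Y$, of $Y'$ and of every convex combination. Convexity follows from (A2) and (A4). Monotonicity follows from Lemma 1 if the above coupling is used.

There are two natural ways of returning from $\varrho$ to general streams:
$$\mathcal R^\sharp(I)=\inf_a\varrho(I-a),\qquad\mathcal R^\flat(I)=\varrho(\bar I).$$
Here $\bar I_t(u)$ is the expected conditional $u$-quantile of $I_t$ given $\mathcal F_{t-1}$. It is a nondecreasing step function, regarded as a random variable on $(0,1)$. The first formula evaluates forecast errors, in the spirit of the residual risk of [15]. The second evaluates the quantile average, or Wasserstein barycenter, of the conditional distributions.

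**Lemma 4** *Both $\mathcal R^\sharp$ and $\mathcal R^\flat$ are risk measures, and both agree with $\mathcal R$ on independent streams.*

**Proof.** For $\mathcal R^\sharp$, conditions (A1)–(A3) follow at once from the definition and the convexity of $\varrho$. If $a$ is predictable for a randomization of $\mathcal F$, then $a'_t=\mathbb E(a_t|\mathcal F_T)$ is predictable for $\mathcal F$, and $I_t-a_t'\prec I_t-a_t$. This gives (A4). For an independent stream $I_t-\mathbb Ea_t\prec I_t-a_t$, so the infimum equals $\varrho(I)$.

For $\mathcal R^\flat$, conditions (A1) and (A4), the boundedness, and the agreement on independent streams are clear. The Rockafellar–Uryasev formula [16], applied conditionally, reads
$$\int_0^u\bar I_t(v)\,dv=\max_{a_t}\ \mathbb E\big(ua_t-[I_t-a_t]^-\big).$$
The right side is concave in $I_t$, increases with $\mathcal F_{t-1}$, and equals $\mathbb EI_t$ at $u=1$. Thus refining the filtration lowers $\bar I_t$ in the convex order, which gives (A3). Likewise, $W=\lambda I+(1-\lambda)J$ with $0\le\lambda\le1$ satisfies $\bar W_t\prec\lambda\bar I_t+(1-\lambda)\bar J_t$, which gives convexity. ∎

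**Lemma 5** *If $\mathcal R^\sharp\le\kappa\mathcal R^\flat$ for a constant $\kappa\ge1$, then there is a risk measure $\mathcal S$ with ambiguous prices such that $\mathcal R^\sharp\le\mathcal S\le\kappa\mathcal R^\flat$.*

**Proof.** For a multiplier $\xi$, the penalty of $\mathcal R^\sharp$ is
$$\alpha^\sharp(\xi)=\sup_I\{\langle\xi,I\rangle-\varrho(I)\}.\tag{11}$$
Replacing $I_t$ by $\mathbb E(I_t|\xi_t)$ preserves the first term and does not increase $\varrho(I)$. Hence $\alpha^\sharp(\xi)$ depends only on the marginal distributions of $\xi$.

Put $\gamma(p)=\inf\{\alpha^\sharp(\xi):p(\xi)=p\}$, where $\xi$ runs over the multipliers of all filtrations. Two multipliers $\xi,\xi'$ can be placed independently on a product space without changing their penalties. There
$$p(\lambda\xi+(1-\lambda)\xi')=\lambda p(\xi)+(1-\lambda)p(\xi'),\qquad0\le\lambda\le1,$$
so $\gamma$ is convex. Also $\gamma(0)=0$. Define $\mathcal S$ by (7). By (3), $\mathcal R^\sharp\le\mathcal S$.

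Now fix a multiplier $\xi$ and a stream $I$, and let $p=p(\xi)$. Take $\mathcal G$ and $\zeta$ as in (6). The values of $\zeta_t$ are among those of $\xi_t$. For small $\varepsilon>0$ we can therefore write
$$\mathrm{law}(\xi_t)=\varepsilon\,\mathrm{law}(\zeta_t)+(1-\varepsilon)\nu_t,$$
where $\nu_t$ is a probability distribution with mean zero.

Build a new tree with a branching at time $0$. With probability $\varepsilon$ we enter the tree of $\mathcal G$, where $\xi'=\zeta$ and $I'=I/\varepsilon$. Otherwise we enter a tree generated by independent variables $\xi_t'$ with distributions $\nu_t$, where $I'=0$. Then $\xi'$ is a multiplier with the marginals of $\xi$, and $I'$ has the same averaged quantiles as $I$. Consequently
$$\mathcal R_p(I)-\alpha^\sharp(\xi)=\langle\xi',I'\rangle-\alpha^\sharp(\xi')\le\mathcal R^\sharp(I')\le\kappa\mathcal R^\flat(I')=\kappa\mathcal R^\flat(I).$$
Thus $\mathcal S\le\kappa\mathcal R^\flat$. In particular $\mathcal S$ is bounded as in (A2). ∎

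**Theorem 2** *For a risk measure $\mathcal R$ the following are equivalent:*

*(i) $\mathcal R$ is determined;*

*(ii) $\mathcal R^\sharp=\mathcal R^\flat$;*

*(iii) $\mathcal R$ has ambiguous prices.*

**Proof.** Lemma 4 shows that (i) implies (ii). Under (ii), Lemma 5 with $\kappa=1$ shows that $\mathcal R^\sharp$ has ambiguous prices. Then $\mathcal R=\mathcal R^\sharp$ by Theorem 1, which gives (iii). Finally, (iii) implies (i) by Theorem 1. ∎

One further requirement on independent incomes, together with a growth bound, removes the ambiguity of the prices.

**Corollary 1** *A risk measure equals some $\mathcal R_p$ if and only if it is determined, $\varrho(Y)\le c\sum_t\mathbb E|Y_t|$ for some constant $c$, and $\varrho(Y+Y')=\varrho(Y)+\varrho(Y')$ whenever $Y_t$ and $Y_t'$ are comonotone for every $t$.*

**Proof.** The conditions are necessary by Theorem 1 and (1), and because $\mathrm{CV@R}$ is linear in the quantile function.

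Conversely, additivity and convexity make $\varrho$ positively homogeneous. By (11), $\alpha^\sharp$ takes only the values $0$ and $\infty$, and it vanishes only if $|\xi_t|\le c$ for all $t$. The proofs of Lemma 5 and Theorem 2 now give $\mathcal R=\sup_{p\in P}\mathcal R_p$ for a bounded set $P$, which we may replace by its closure.

Each independent stream has a nonempty closed set of maximizing prices. For finitely many such streams, a maximizer for their comonotone sum must maximize each of them. By compactness one $p$ maximizes all independent streams, and Theorem 1 gives $\mathcal R=\mathcal R_p$. ∎

## 5 Stability

In the proof of Theorem 1, exact agreement forced the coefficients $y_t$ to be constant. Under approximate agreement they are large on average, but they may vanish in some scenarios, and a dependent stream can put all its risk there. We shall show that they can be made constant at a small loss, by passing to a suitably garbled copy of $B$.

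Put $L=\log(T+2)>1$, and for $0\le b\le\frac12$ let
$$\Gamma=\Gamma(T,b)=\min\Big\{\sqrt{L/b},\ \frac{L}{\log L}\Big\}\ge1 ,$$
where the first term is infinite if $b=0$.

**Lemma 6** *Let $B$ be a binary stream in which every value of every $B_t$ has probability at least $b$. Let $y$ be predictable, let $0<\theta\le\frac12$, and put*
$$w_t=\frac{\theta}{60\,\Gamma}\,\big[\mathbb Ey_t-3\theta\bar y_t\big]^+ .$$
*Then $\alpha(wB)\le\alpha(yB)$ for every risk measure.*

The proof combines the splitting of posterior distributions [1] with an exponential potential of the kind used in prediction with expert advice [4].

**Proof.** Let $(\Omega,\mathbb P)$ be the space of paths of $B$, with its natural filtration $\mathcal F$. We write $\mu(f)$ for the integral of $f$ with respect to $\mu$.

*Step 1: reduction to posteriors.* For each possible history $h=(h_1,\dots,h_t)$ of $B$ we shall construct a probability measure $\nu_h$ on $\Omega$ with an $\mathcal F_t$-measurable density. We require $\nu_\emptyset=\mathbb P$ and, for $h$ of length $t-1$ and values $v$ of $B_t$,
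$$\sum_v\mathbb P(B_t=v)\,\nu_{hv}=\nu_h,\qquad\nu_{hv}(y_tB_t)=w_tv.\tag{12}$$

Suppose this has been done. Give the pair $(\omega,h)$, with $h$ of length $T$, the probability $\mathbb P(B=h)\nu_h(\omega)$, and call its second component $B'$. Then $\omega$ has distribution $\mathbb P$, and $B'$ is distributed as $B$. The conditional probability of an initial segment of $B'$ of length $t$, given $\omega$, is $\mathcal F_t$-measurable. So observing $B'$ in addition to $B$ is a randomization of $\mathcal F$. By (12),
$$\mathbb E(y_tB_t|B_1',\dots,B_t')=w_tB_t' .$$
For any stream $J$ on the natural filtration of $B'$, inequality (4) now gives
$$\langle wB',J\rangle-\mathcal R(J)=\langle yB,J\rangle-\mathcal R(J)\le\alpha(yB),$$
which is the assertion.

*Step 2: the potential.* For $j=1,\dots,T$ put $Y_j=[y_j]^+/\bar y_j\in[0,1]$, with $0/0=0$, and
$$Z_t^j=\mathbb E(Y_j|\mathcal F_t),\qquad f_t^j=\mathbb EY_j-Z_t^j-\theta(Z_t^j)^2 .$$
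For a probability measure $\mu$ define
$$H_t(\mu)=\Big(1+\sum_{j=1}^T\exp\big(\tfrac L\theta\,\mu(f_t^j)\big)\Big)^{1/L}\ge1 .$$
The function $\log H_t$ is convex, and hence so is $H_t$. Since $\mathbb Ef_t^j\le0$, we have $H_t(\mathbb P)\le e$. For histories of length $t$ we maintain a representation
$$\nu_h=(1-m)\mathbb P+m\mu,\qquad m>0,\qquad mH_t(\mu)\le1,\tag{13}$$
where $\mu$ is a probability measure with an $\mathcal F_t$-measurable density. Note that (13) forces $m\le1$. We start with $m=e^{-2}$ and $\mu=\mathbb P$.

Suppose that (13) holds at time $t-1$. We may assume that $m\ge e^{-2}$. Indeed, if $\lambda=me^2<1$, replace $m$ by $e^{-2}$ and $\mu$ by $\mu'=\lambda\mu+(1-\lambda)\mathbb P$. This leaves $\nu_h$ unchanged, and
$$\log H_{t-1}(\mu')\le\lambda\log(1/m)+1-\lambda=2\lambda+\lambda\log(1/\lambda)+1-\lambda\le2 .$$
Thus $H_{t-1}(\mu)\le e^2$, which implies $\mu(f_{t-1}^t)\le2\theta$. Since $Z_{t-1}^t=Y_t$, we conclude that
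$$\mu([y_t]^+)\ge\big[\mathbb Ey_t-3\theta\bar y_t\big]^+ .$$
As $2e^2<15$, there is a number $\tau$ with
$$0\le\tau\le\frac{\theta}{4\Gamma},\qquad\frac m2\,\tau\,\mu([y_t]^+)=w_t.\tag{14}$$

*Step 3: tilting.* If $B_t=0$, then $H_t=H_{t-1}$ and we keep $m$ and $\mu$. Otherwise $B_t=cX$ for a constant $c$, where $X$ equals $1-\beta$ with probability $\beta$ and $-\beta$ otherwise. Put $\sigma^2=\beta(1-\beta)\ge b/2$. For each value $x$ of $X$ define
$$\mu^x=\big(1+\tau\,\mathbf 1\{y_t>0\}\,xX/\sigma^2\big)\,\mu .$$
These are probability measures, because $xX\ge-\sigma^2$ and $X$ has conditional mean zero under $\mu$. Writing $\mathbb E_x$ for the average over $x$ distributed as $X$, we have $\mathbb E_x\mu^x=\mu$. Put $\bar H=\mathbb E_xH_t(\mu^x)$. We claim that
$$H_t(\mu)\le\bar H\le H_{t-1}(\mu),\qquad H_t(\mu^x)\le2H_t(\mu).\tag{15}$$

The first inequality is convexity. For the others, fix $j$ and omit it from the notation. Write
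$$Z_t=Z_{t-1}+\Delta X,\qquad f_t=f_{t-1}-\theta\sigma^2\Delta^2+\Delta'X,$$
with $\mathcal F_{t-1}$-measurable $\Delta$ and $\Delta'$. These are the differences between the two possible values of $Z_t$ and of $f_t$, respectively. Hence $|\Delta|\le1$ and $|\Delta'|\le(1+2\theta)|\Delta|\le2|\Delta|$. The number $\eta=\mu(\mathbf 1\{y_t>0\}\Delta')$ therefore satisfies $\eta^2\le4\mu(\Delta^2)\le4$. With $k=L\tau/\theta$ we get
$$\tfrac L\theta\,\mu^x(f_t)=\tfrac L\theta\,\mu(f_t)+k\eta x\le\tfrac L\theta\,\mu(f_{t-1})-\tfrac14L\sigma^2\eta^2+k\eta x.\tag{16}$$
Since $|k\eta x|\le2k\le L/2$, the equality in (16) gives $H_t(\mu^x)\le e^{1/2}H_t(\mu)\le2H_t(\mu)$.

Next we show that
$$\mathbb E_xe^{k\eta x}\le\exp\big(\tfrac14L\sigma^2\eta^2\big).\tag{17}$$
By (14), either $k\le\frac14\sqrt{Lb}$ or $k\le\frac14\log L$. In the first case we use Hoeffding's bound [8] for a centered variable with range of length one. It bounds the left side by $\exp(k^2\eta^2/8)$, which suffices. In the second case we use $e^u\le1+u+\frac12u^2e^{|u|}$ and $2k^2\le e^{2k}$ to obtain
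$$\mathbb E_xe^{k\eta x}\le1+\tfrac12k^2e^{2k}\sigma^2\eta^2\le1+\tfrac14e^{4k}\sigma^2\eta^2\le1+\tfrac14L\sigma^2\eta^2 .$$
This proves (17). Exponentiating (16), averaging, and summing over $j$ gives $\mathbb E_xH_t(\mu^x)^L\le H_{t-1}(\mu)^L$. Jensen's inequality completes the proof of (15).

*Step 4: adjusting the masses.* The potential may have grown on one of the two branches. We compensate by giving that branch a smaller mass $m$. Put
$$\phi_x=1+\frac{\bar H-H_t(\mu^x)}{H_t(\mu)},\qquad m_x=\frac m2(1+\phi_x),\qquad\mu_x=\frac{\mu^x+\phi_x\mu}{1+\phi_x}.$$
By (15), $\phi_x\ge0$, and clearly $\mathbb E_x\phi_x=1$. Convexity and (15) give
$$m_xH_t(\mu_x)\le\frac m2\big(H_t(\mu^x)+\phi_xH_t(\mu)\big)=\frac m2\big(H_t(\mu)+\bar H\big)\le mH_{t-1}(\mu)\le1 .$$
For $v=cx$ define $\nu_{hv}=(1-m_x)\mathbb P+m_x\mu_x$. Then (13) holds at time $t$.

The first part of (12) holds because $\mathbb E_xm_x=m$ and $\mathbb E_x(m_x\mu_x)=m\mu$. Finally, $y_tB_t$ has integral zero under both $\mathbb P$ and $\mu$. Hence by (14)
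$$\nu_{hv}(y_tB_t)=\frac m2\,\mu^x(y_tB_t)=\frac m2\,\tau\,\mu([y_t]^+)\,cx=w_tv .$$
This is the second part of (12). ∎

**Theorem 3** *Let $P\subseteq\mathbb R_+^{2T}$ be a convex set for which $\mathcal S=\sup_{p\in P}\mathcal R_p$ is a risk measure. Let $b\in[0,\frac12]$ be such that $b\le\beta_t\le1-b$ whenever $p\in P$ and $s_tr_t>0$. If $\delta\ge1$ and a risk measure $\mathcal R$ satisfies $\mathcal S/\delta\le\mathcal R\le\mathcal S$ on independent streams, then on all streams*
$$\frac{\mathcal S}{720\,\delta^2\,\Gamma(T,b)}\le\mathcal R\le\mathcal S .$$

**Proof.** The upper bound is Lemma 3. Fix $I$ and $p\in P$, and take $B$ from Lemma 2. For $\varepsilon>0$ let $\xi=yB$ be a subgradient of $\mathcal R$ at $\varepsilon B$. Applying (9) to large multiples of $B$ shows that $\mathcal R_{p(\xi)}(B)\le\mathcal S(B)$. So by (10)
$$\langle\xi,B\rangle\le\sum_t\bar y_t\,\mathbb EB_t^2\le\mathcal S(B).$$
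From $\varepsilon\langle\xi,B\rangle=\mathcal R(\varepsilon B)+\alpha(\xi)$ we obtain
$$\sum_t\mathbb Ey_t\,\mathbb EB_t^2=\langle\xi,B\rangle\ge\mathcal S(B)/\delta,\qquad\alpha(\xi)\le\varepsilon\,\mathcal S(B).$$
Take $w$ from Lemma 6 with $\theta=1/(6\delta)$. By (5),
$$\mathcal R(I)\ge\sum_tw_t\,\mathbb EB_t^2-\alpha(\xi)\ge\frac{\theta}{60\,\Gamma}\Big(\frac1\delta-3\theta\Big)\mathcal S(B)-\varepsilon\,\mathcal S(B).$$
Let $\varepsilon\to0$, use $\mathcal S(B)\ge\mathcal R_p(B)\ge\mathcal R_p(I)$, and take the supremum over $p\in P$. ∎

The choice $b=0$ is always allowed and gives the order $\log T/\log\log T$. Levels which stay in a compact subset of $(0,1)$ give the order $\sqrt{\log T}$.

## 6 Sharpness of the bounds

The growth with the horizon is unavoidable even when the prices are known.

**Theorem 4** *Let $\delta>1$ and $0<\beta<1$, let $k\ge4$ be an integer, and let $T\ge(9/\beta)^k$. Let $p$ consist of positive prices with $\beta_t=\beta$ for all $t$. There are a positively homogeneous risk measure $\mathcal R\le\mathcal R_p$, with $\mathcal R\ge\mathcal R_p/\delta$ on independent streams, and a stream $I$ such that*
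$$\mathcal R_p(I)\ge\frac{(1-\beta)k}{2},\qquad\mathcal R(I)\le1+M,\qquad\text{where }M=\sqrt{\frac{k\beta\delta}{\delta-1}} .$$

**Proof.** After rescaling each income we may assume that $s_t=\beta$ and $r_t=1-\beta$. Put $n=\lceil2k/\beta\rceil\le3k/\beta$. Let $V$ be the set of binary words of length less than $n$ with fewer than $k$ ones. Then
$$|V|=\sum_{i=1}^k\binom ni\le(en/k)^k\le T .$$
Give each $v\in V$ its own date $t(v)$, with shorter words receiving earlier dates. For every word $v$ whose proper prefixes all lie in $V$, put
$$A(v)=\{t(u):\ u1\text{ is a prefix of }v\}.$$
This set has at most $k$ elements. Let $C$ be the set of all $x\in[\beta-1,\beta]^T$ satisfying $\sum_{t\in A(v)}x_t\ge-M-1$ for all these words, and define
$$\mathcal R(J)=\inf_a\ \mathbb E\max_{x\in C}\sum_tx_t(J_t-a_t).$$
Since $0\in C$, this functional is nonnegative. Conditions (A1)–(A3) are immediate, and (A4) follows from Jensen's inequality conditionally on $\mathcal F_T$. By (1), $\mathcal R\le\mathcal R_p$. Moreover, $\mathcal R(J)\ge\langle\xi,J\rangle$ for every multiplier $\xi$ whose paths lie in $C$.

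Let $J$ be independent. Problem (2) separates over time, and an optimal $\xi_t$ can be taken to be a function of $J_t$. The construction leading to (6) then gives pairs $(J_t,\zeta_t)$ which are independent over $t$. The numbers $\mathbb E\zeta_tJ_t$ are nonnegative and add up to $\mathcal R_p(J)$.

For $v\in V$ put $y_{t(v)}=0$ if some partial sum of $(\zeta_t)_{t\in A(v)}$, taken in order of time, is below $-M$. In all other cases put $y_t=1$. The process $y$ is predictable. Each $\zeta_t$ has variance at most $\beta$, so Kolmogorov's inequality gives
$$\mathbb Ey_t\ge1-k\beta/M^2=1/\delta .$$
If $t(u)\in A(v)$, then $A(u)$ consists of the earlier elements of $A(v)$. Thus $\sum_{t\in A(v)}y_t\zeta_t$ is a sum which is stopped on first falling below $-M$, and the paths of $y\zeta$ lie in $C$. It follows that
$$\mathcal R(J)\ge\sum_t\mathbb Ey_t\,\mathbb E\zeta_tJ_t\ge\mathcal R_p(J)/\delta .$$

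To construct $I$, let the filtration be generated by independent variables $X_t\in\{0,1\}$ with mean $\beta$. Start from the empty word. While the current word $v$ lies in $V$, set $I_{t(v)}=-X_{t(v)}$ and append $X_{t(v)}$ to $v$. All other incomes are zero. Each path of $I$ is minus the indicator of some $A(v)$, so $\mathcal R(I)\le M+1$.

Whether $v$ is visited is known before time $t(v)$, and a visit carries the conditional risk $\beta(1-\beta)$. Hence $\mathcal R_p(I)$ is $1-\beta$ times the expected number of losses. This number is distributed as $\min(k,N)$, where $N$ is binomial with mean $n\beta\ge2k\ge8$. By Chebyshev's inequality $\mathbb P(N<k)\le4/(n\beta)\le\frac12$, and the bound on $\mathcal R_p(I)$ follows. ∎

For fixed $\beta$ and $\delta$ we may take $k=\lfloor\log T/\log(9/\beta)\rfloor$ when $T$ is large. The two risks of $I$ then differ by a factor of order at least $\sqrt{\log T}$.

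With $\beta=k^{-2}$ and $\delta=1+1/k$ we have $M<2$, and $k$ can be of order $\log T/\log\log T$. Two risk measures may therefore agree within a factor $1+o(1)$ on all independent streams, and yet differ by a factor of order $\log T/\log\log T$ on a dependent one.

Both orders in Theorem 3 are thus optimal. We do not claim this for its constant or for its dependence on $\delta$.

## 7 Examples

**Example 1** Let $\mathcal R(I)=\sum_t\mathbb E\,\mathrm{Var}(I_t|\mathcal F_{t-1})$. Then $\mathcal R^\sharp=\mathcal R$ and $\mathcal R^\flat(I)=\sum_t\mathrm{Var}\,\bar I_t$. In the coin example both give the risk $1/4$ to the payment on the last throw. For the payment on the majority, $\bar I_3$ takes the values $1/4$ and $3/4$ with equal probabilities, and
$$\mathcal R^\sharp(I)=\tfrac18,\qquad\mathcal R^\flat(I)=\tfrac1{16}.$$
These are the two decision makers of section 1. By contrast, any risk measure which agrees with $\mathcal R_p$ on independent streams must give the two payments the risks $\frac12\min(s_3,r_3)$ and $\frac14\min(s_3,r_3)$.

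**Example 2** Let the prices range over the set $s_t+r_t\le1$, without penalty. By (8),
$$\mathcal S(I)=\sum_t\min_{a_t}\ \max\big\{\mathbb E[I_t-a_t]^+,\ \mathbb E[I_t-a_t]^-\big\}.$$
For an independent stream, constant commitments suffice and the minimum is attained at $a_t=\mathbb EI_t$. The value is the sum of the absolute semideviations $\mathbb E[I_t-\mathbb EI_t]^-$ (cf. [11]). By Theorem 1, $\mathcal S$ is the only risk measure which extends this sum.

This extension is not the expected conditional semideviation. Let $T=1$, and let a unit be paid with conditional probability $1/4$ or $3/4$, the two cases being equally likely. Then $\mathcal S=1/8$, while the expected conditional semideviation is $3/16$.

**Example 3** For $0<\tau\le\frac12$, the $\tau$-expectile $e_\tau(Y)$ is the minimum of $\mathbb EZY$ over densities $Z$ with $\tau\max Z\le(1-\tau)\min Z$ (see [3]). Putting $\xi=1-Z$ leads to the convex set of prices
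$$\tau(1+r_t)\le(1-\tau)(1-s_t).$$
Hence the functional $\sum_t(\mathbb EI_t-e_\tau(I_t))$ on independent streams also has exactly one extension to a risk measure.

**Example 4** Let $T=1$, and let $p$ and $p'$ be positive price vectors with different levels. The average $\frac12(\mathcal R_p+\mathcal R_{p'})$ satisfies the growth and additivity conditions of Corollary 1. For an uninformed decision maker, the risk of a unit paid with probability $u$ has two kinks as a function of $u$. A single price vector gives $\min(su,r(1-u))$, which has at most one. By Corollary 1 the average is not determined. Taking the worst case over a convex set of prices thus fixes the value of information, while averaging the risks at two different levels does not.
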